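# Data-Driven Multistage Stochastic Linear Programming: Minimax Rates and Optimal Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multistage stochastic linear programs with $T$ stages and $d$ variables per stage, driven by an unknown Markov process in $\mathbb R^p$ that is observed through $N$ trajectories. For twice differentiable transition densities and cost-to-go functions in $[0,1]$, Park, Jia, and Hanasusanto bound the suboptimality of a kernel-based first-stage decision by $\tilde O(\sqrt d\,T^{3/2}N^{-2/(p+4)})$. We determine the optimal rate on convex supports. Up to logarithmic factors, it is $T(d/N)^{2/(p+4)}$ in general and $\sqrt T(d/N)^{2/(p+4)}$ when costs are nonnegative. The kernel scheme attains the first rate. A distributionally robust scheme attains both and adapts to the variance of the optimal policy's total cost. Our guarantees are nonasymptotic and involve neither Lipschitz constants of the cost-to-go functions nor diameters of the feasible regions. The matching lower bounds apply to every data-driven method.

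**Keywords:** multistage stochastic programming; Markov dependence; minimax rates; distributionally robust optimization

## 1 Introduction

Multistage stochastic linear programming (MSLP) models decisions that are revised as a data process unfolds. Scenario trees obtained by conditional sampling grow exponentially with the horizon $T$ [13]. Stochastic dual dynamic programming (SDDP) [11] avoids this growth when the tree recombines, as it does for stagewise independent or finite-state Markov data.

When a continuous-state Markov process is known only through historical records, the recombining tree must be estimated. Bertsimas and McCord [2] give finite-sample guarantees for nearest-neighbor weights. Park and Hanasusanto [9] treat time-homogeneous processes under Lipschitz conditions, and show that two trajectories of length $\tilde O(T^{p+3}\varepsilon^{-p-2})$ give accuracy $\varepsilon$. Yoon et al. [16] avoid the exponential dependence on $p$ by using a Gaussian mixture model. Sharp lower bounds in the horizon are known for inventory control with independent demands [12].

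The closest work is that of Park, Jia, and Hanasusanto [10], who link $N$ trajectories of a non-stationary process by Nadaraya–Watson weights. Their Theorem 1 bounds the first-stage suboptimality by $\tilde O(\sqrt d\,T^{3/2}N^{-2/(p+4)})$, the best bound we know for this model. That estimate suppresses the logarithms of the Lipschitz constants of the cost-to-go functions. The constants in their Lemma 1 can grow geometrically with the horizon, in which case $T^{3/2}$ becomes $T^2$. They also propose a $\chi^2$ regularization, but prove no suboptimality bound for it. This leaves a basic question open:

> *How many trajectories does a good first-stage decision require, and which scheme attains this limit?*

We answer it up to logarithmic factors. Our contributions, compared with [10] in Table 1, are as follows.

1. We prove that the kernel scheme of [10], followed by a small perturbation of its solution, has suboptimality $\tilde O(T(d/N)^{2/(p+4)})$. No Lipschitz constant of a cost-to-go function enters, even through a logarithm. The main new step mixes the in-sample policy with its own conditional means.
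2. We give a $\chi^2$-robust scheme whose leading error term is $\tilde O(\sqrt{T\,\mathbb V[G^\star]}\,(d/N)^{2/(p+4)})$, where $G^\star$ is the total cost of an optimal policy. For nonnegative costs, this reduces the horizon factor from $T^{3/2}$ to $T^{1/2}$.
3. We prove lower bounds that match both rates jointly in $T$, $d$, and $N$.

**Table 1.** Guarantees for the first-stage decision, without logarithmic factors

| | Park et al. [10] | This paper | This paper, costs $\ge0$ |
|---|---|---|---|
| Suboptimality | $\sqrt d\,T^{3/2}N^{-\frac2{p+4}}$ | $T(d/N)^{\frac2{p+4}}$ | $\sqrt T(d/N)^{\frac2{p+4}}$ |
| Growth of required $N$ in $T$ | $T^{3(p+4)/4}$ | $T^{(p+4)/2}$ | $T^{(p+4)/4}$ |
| Cost-to-go Lipschitz constants | needed | not needed | not needed |
| Matching lower bound | – | ✓ | ✓ |

Several ingredients come from earlier work. The link between $\chi^2$ balls and variance regularization is developed in [4] and used in [10, 14]. Total-variance arguments for the horizon appear in reinforcement learning [1], as do comparisons of whole trajectory laws [15]. Our lower bounds use the moment-matching method of [5, 3]. The one for nonnegative costs is suggested by the $\sqrt T$ variation of bounded martingales [7].

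**Notation.** We write $[N]=\{1,\dots,N\}$, $\xi_{[t]}=(\xi_1,\dots,\xi_t)$, $\Delta^N$ for the probability simplex, and $\mathbb V$ for variance. Norms are Euclidean and vector inequalities are coordinatewise. The positive constants $C$ and $c$ may change between occurrences and depend only on $\Xi$ and $\kappa$ in (**A4**).

## 2 Problem Statement

Let $T\ge2$, let $x_0$ and $\xi_1$ be fixed, and let $\xi_2,\dots,\xi_T$ be random points of $\Xi\subset\mathbb R^p$. The coefficients $(c_t,b_t,A_t,B_t)$ are known bounded Borel functions of $\xi_t$. In [10], they are its coordinates. Define

$$\mathcal X_t(x_{t-1},\xi_t)=\{x_t\in\mathbb R^d_+:A_tx_t+B_tx_{t-1}=b_t\}.$$

Starting from $Q_{T+1}=0$, the cost-to-go functions are

$$Q_t(x_{t-1},\xi_t)=\min_{x_t\in\mathcal X_t(x_{t-1},\xi_t)}\{c_t^\top x_t+\mathcal Q_{t+1}(x_t,\xi_t)\},\qquad \mathcal Q_{t+1}(x_t,\xi_t)=\mathbb E[Q_{t+1}(x_t,\xi_{t+1})\mid\xi_t].\tag{1}$$

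They are convex in the decision. The out-of-sample cost of $x_1\in\mathcal X_1=\mathcal X_1(x_0,\xi_1)$ is $F(x_1)=c_1^\top x_1+\mathcal Q_2(x_1,\xi_1)$, and its minimum is $z^\star$. As in [10], we study the suboptimality $F(x_1)-z^\star$. Minimizers are chosen measurably, and $x^\star$ denotes a policy that always attains the minimum in (1).

### 2.1 Assumptions

(**A1**) **Markov Data.** The process is Markov with unknown transition densities $f_t(\xi_t\mid\xi_{t-1})$. We observe $N\ge2$ i.i.d. trajectories $\xi^i_{[T]}$.

(**A2**) **Relatively Complete Recourse.** The set $\mathcal X_t(x_{t-1},\xi_t)$ is nonempty and compact for every history $\xi_{[t]}$ and all decisions $x_{[t-1]}$ feasible along it.

(**A3**) **Bounded Cost-to-go.** At all such points, $0\le Q_t(x_{t-1},\xi_t)\le1$.

(**A4**) **Smooth Densities.** The set $\Xi$ is compact and convex, with the origin in its interior. For some $\kappa\ge1$ and all $t$, we have $1/\kappa\le f_t\le\kappa$, and the marginal density $\mu_t$ of $\xi_t$ is $\kappa$-Lipschitz on $\Xi$. For $t\ge3$, each map $\xi\mapsto f_t(\xi'\mid\xi)$ is twice continuously differentiable, with gradient and Hessian of norm at most $\kappa$.

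These are quantitative forms of the assumptions of [10], with constants uniform in $t$. We add convexity of $\Xi$ to control the bias at its boundary. As in [10], $\sigma_{t+1}^2$ denotes a uniform upper bound on $\mathbb V[Q_{t+1}(x_t,\xi_{t+1})\mid\xi_t]$.

By (**A3**), every feasible decision has $c_t^\top x_t\ge-1$, and every minimizer in (1) has $c_t^\top x_t\le1$. Adding the latter inequality as a constraint therefore leaves $Q_t$ unchanged. We assume this has been done and count its slack variable in $d$. Thus $|c_t^\top x_t|\le1$ and $0\le F\le2$.

### 2.2 Approximate MSLP Problem

For a failure probability $\delta\in(0,1)$, set

$$M=\frac{NT}{\delta}>4,\qquad \ell=\log M,\qquad h=\Big(\frac{d\ell}{N}\Big)^{\frac1{p+4}},\qquad \epsilon=h^2 .$$

We assume $h\le1/2$, since otherwise our suboptimality bounds are trivial. Then $d\le N$ and $1/N\le d\ell/(Nh^p)=\epsilon^2$.

The scenario tree has a root with state $\xi_1$ and, for $t\ge2$, nodes $(t,i)$ with states $\xi_t^i$. Each node with $t<T$ carries nominal weights $w=w^{t,i}\in\Delta^N$, computed from the stage-$t$ sample, and a set $\mathcal P^{t,i}\subseteq\Delta^N$ containing $w$. The weights at the root are uniform. With $V_{T+1}=0$, the approximate problem is

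$$V_t(x_{t-1},i)=\min_{x_t\in\mathcal X_t(x_{t-1},\xi^i_t)}\Big\{c_t(\xi_t^i)^\top x_t+\max_{q\in\mathcal P^{t,i}}\sum_{j\in[N]}q_jV_{t+1}(x_t,j)\Big\}.\tag{2}$$

The *kernel scheme* of [10] takes $\mathcal P^{t,i}=\{w\}$ with $w_j\propto\exp(-\|\xi_t^i-\xi_t^j\|/h)$.

Let $V_1$ be the value at the root, and let $\widehat x$ be the policy of minimizers in (2). For each of the $d$ coordinates, choose a point of $\mathcal X_1$ that maximizes it, and let $x^\circ$ be the average of these points. We return

$$x_1^N=(1-1/M)\,\widehat x_1+x^\circ/M .\tag{3}$$

**Remark 1.** If $F$ is $L$-Lipschitz, then $F(\widehat x_1)\le F(x_1^N)+L\operatorname{diam}(\mathcal X_1)/M$. After decreasing $\delta$, our bounds therefore also hold for $\widehat x_1$, with $\log(1+L\operatorname{diam}\mathcal X_1)$ added to $\ell$. The perturbation (3) removes this dependence.

### 2.3 Out-of-sample Performance

A *path* is an index sequence $(j_2,\dots,j_T)\in[N]^{T-1}$, with states $\zeta_1=\xi_1$ and $\zeta_t=\xi_t^{j_t}$. A *tree policy* $x$ assigns feasible decisions to the histories $(j_2,\dots,j_t)$ and may depend on the whole sample. Its total cost along a path is $G(x)$.

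A law $\mathbb Q$ on paths is *admissible* if, after each history, the next index is distributed according to a member of the current node's set $\mathcal P$. The nominal weights define an admissible law $\widehat{\mathbb P}$, with expectation $\widehat{\mathbb E}$. Backward induction in (2) gives

$$\max_{\mathbb Q\text{ admissible}}\mathbb E_{\mathbb Q}G(\widehat x)=V_1\le\max_{\mathbb Q\text{ admissible}}\mathbb E_{\mathbb Q}G(x^\star).\tag{4}$$

Put $D_t(x)=Q_{t+1}(x_t,\zeta_{t+1})-\mathcal Q_{t+1}(x_t,\zeta_t)$. Summing $c_t^\top x_t\ge Q_t-\mathcal Q_{t+1}$ over $t\ge2$ shows that, on every path,

$$G(x)\ge F(x_1)+\sum_{t<T}D_t(x),\qquad G(x^\star)=z^\star+\sum_{t<T}D_t(x^\star).\tag{5}$$

Each scheme has a local error scale $\rho:\Xi\to(0,\infty)$. For the kernel scheme, it is

$$\rho(\xi)=\epsilon+h\exp\big(-\operatorname{dist}(\xi,\partial\Xi)/(2h)\big).$$

At a node, $\rho$ is evaluated at the node's state, and at the root we set $\rho=\epsilon$. The *radius* is $r=\min\{1,K\rho\}$, and $r_t$ denotes the radius at stage $t$ of a path.

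Let $\mathcal F_t$ be generated by the sample through stage $t$. Let $\mathcal E_t\in\mathcal F_t$ be the event that every stage-$t$ node with $r<1$ satisfies

$$\max_jw_j\le\frac{C_1\rho^2}{d\ell},\qquad \sup_{\xi'}\Big|\frac{\bar f(\xi')}{f_{t+1}(\xi'\mid\xi^i_t)}-1\Big|\le C_1\rho,\qquad\text{where }\bar f=\sum_jw_jf_{t+1}(\cdot\mid\xi_t^j).\tag{6}$$

Set $\mathcal E=\bigcap_{t<T}\mathcal E_t$. The constant $C_1\ge1$ comes from Lemmas 1 and 5. We then fix $K$ sufficiently large in terms of $C_1$ and $\kappa$. The root always satisfies (6).

**Lemma 1** (Kernel Weights)**.** *For the kernel scheme, $\int_\Xi\rho\le C\epsilon$. If $\epsilon\le c$, then $\mathcal E$ has probability at least $1-\delta/8$.*

The proof is in Appendix A.

Fix a node $(t,i)$ and a function $g:\Xi\to[0,1]$. Write $qg=\sum_jq_jg(\xi^j_{t+1})$ for $q\in\Delta^N$. Let $Pg$ and $\sigma(g)$ be the mean and standard deviation of $g$ under $f_{t+1}(\cdot\mid\xi_t^i)$, and let $\widehat\sigma(g)$ be its standard deviation under $w$. We call $g$ *accurate* at the node if

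$$|wg-Pg|\le r\,\widehat\sigma(g)+r^2\qquad\text{and}\qquad\widehat\sigma(g)\le\sigma(g)+r .\tag{7}$$

The next two lemmas hold for any choice of weights and error scale.

**Lemma 2** (One-step Error)**.** *Let $\mathcal G$ be a class of functions $\Xi\to[0,1]$, determined by $\mathcal F_t$, with a $1/N$-net of size at most $M^{9d}$ in the supremum norm. On $\mathcal E_t$, the probability given $\mathcal F_t$ that some $g\in\mathcal G$ is inaccurate at a specified stage-$t$ node is at most $M^{-3}$.*

The proof is in Appendix B.

Lemma 2 does not apply directly to $Q_{t+1}(\widehat x_t,\cdot)$. The decision $\widehat x_t$ depends on later samples, and without Lipschitz constants the functions $Q_{t+1}(x_t,\cdot)$ need not have a small net. We therefore pass, in the analysis only, to a policy of almost the same cost that typically stays in a set with a small net. Call a path *bad* for a history-dependent sequence of functions $(g_t)_{t<T}$ if some $g_t$ is inaccurate at the path's stage-$t$ node.

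**Lemma 3** (Localization)**.** *There is a tree policy $\widetilde x$ such that, on every path,*

$$G(\widehat x)\ge F(x_1^N)+\sum_{t<T}D_t(\widetilde x)-4/M,\tag{8}$$

*and such that the set $\mathcal B$ of bad paths for $g_t=Q_{t+1}(\widetilde x_t,\cdot)$ satisfies $\mathbb E[1_{\mathcal E}\widehat{\mathbb P}(\mathcal B)]\le2M^{-2}$. The last bound also holds for any functions $g_t:\Xi\to[0,1]$ determined by $\zeta_{[t]}$.*

The proof is in Appendix C. We can now state the first guarantee.

**Theorem 1** (Suboptimality Bound)**.** *Under (**A1**)–(**A4**), the kernel scheme satisfies, with probability at least $1-\delta$,*

$$F(x_1^N)-z^\star\le C\sum_{t=2}^T\big(\sigma_t\epsilon+\epsilon^{3/2}\big).$$

*In particular, its suboptimality is at most $CT\big(d\log(NT/\delta)/N\big)^{2/(p+4)}$.*

The proof is in Appendix D. In [10], the term for stage $t$ carries an additional factor of order $\sqrt t$, which comes from a union bound over all earlier stages. Lemma 3 makes that union bound unnecessary.

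## 3 Regularization Scheme

Theorem 1 adds up worst-case standard deviations. We now replace their sum by a quantity that depends only on the optimal policy.

### 3.1 Distributionally Robust Formulation

The analysis below needs $\int_\Xi\rho^2=O(\epsilon^2)$, which fails for the kernel scheme because of its boundary bias. Signed weights would remove that bias, but could destroy the convexity of (2). We use symmetric windows instead. For $\xi\in\Xi$, put $z=(1-h^2)\xi$ and

$$W(\xi)=\{z+u:\|u\|\le h,\ z+u\in\Xi,\ z-u\in\Xi\},\qquad \rho(\xi)^2=\frac{d\ell}{N\operatorname{vol}W(\xi)} .$$

The window is a Macbeath region [6] intersected with a ball. As before, $r=\min\{1,K\rho\}$.

At node $(t,i)$, let $w$ be uniform on $I=\{j\ne i:\xi_t^j\in W(\xi_t^i)\}$. At the root, and whenever $r=1$ or $I=\emptyset$, let $w$ be uniform on $[N]$. The *robust scheme* is (2)–(3) with

$$\mathcal P^{t,i}=\Big\{(\lambda_jw_j)_j:\ 0\le\lambda_j\le2,\ \ \sum_jw_j\lambda_j=1,\ \ \sum_jw_j(\lambda_j-1)^2\le r^2\Big\}.\tag{9}$$

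This is the modified $\chi^2$ ball of [10] with a new center, a node-dependent radius, and a cap on the likelihood ratios. Problem (2) still has $N$ convex cost-to-go functions per stage, which is the structure that SDDP exploits.

### 3.2 Out-of-sample Performance

The first two lemmas show that the windows have the required properties.

**Lemma 4** (Window Volumes)**.** *For the robust scheme, $\int_\Xi\rho^2\le C\epsilon^2$.*

**Lemma 5** (Window Weights)**.** *For the robust scheme, $\mathcal E$ has probability at least $1-\delta/8$.*

Both are proved in Appendix E. The next lemma compares the admissible laws, the nominal law, and the true law on entire paths.

**Lemma 6** (Change of Measure)**.** *Suppose that $T\epsilon^2\le1$.*

*(a) With probability at least $1-\delta/4$, the event $\mathcal E$ holds, and every admissible $\mathbb Q$, stage $t$, and path function $Z$ satisfy*

$$\mathbb E_{\mathbb Q}r_t^2\le C\epsilon^2,\qquad |\mathbb E_{\mathbb Q}Z-\widehat{\mathbb E}Z|\le C\sqrt T\epsilon\,(\widehat{\mathbb E}Z^2)^{1/2}.\tag{10}$$

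*(b) Every Borel set $S$ of trajectories satisfies $\mathbb E[1_{\mathcal E}\widehat{\mathbb P}(\zeta_{[T]}\in S)]\le C\,\mathbb P(\xi_{[T]}\in S)^{1/2}$.*

The proof is in Appendix F. Let $G^\star$ be the total cost of $x^\star$ on a fresh trajectory, so that $\mathbb EG^\star=z^\star$. Our main result follows.

**Theorem 2** (Variance-dependent Suboptimality Bound)**.** *Assume (**A1**)–(**A4**), and let $s\ge1$ satisfy $\mathbb P(|G^\star-z^\star|>s)\le M^{-4}$. With probability at least $1-\delta$, the robust scheme satisfies*

$$F(x_1^N)-z^\star\le C\Big(\sqrt{T\,\mathbb V[G^\star]}\;\epsilon+sT\epsilon^2\Big).$$

*If $T\epsilon^2\le1$, then on the same event $F(x_1^N)\le V_1+CT\epsilon^2$.*

The proof is in Appendix G. The scheme uses neither $s$ nor $\mathbb V[G^\star]$. The last assertion says that its optimal value certifies the out-of-sample cost up to a second-order term.

**Corollary 1.** *With probability at least $1-\delta$, the robust scheme has suboptimality at most $C\sqrt\ell\,T\epsilon$. If the stage costs are nonnegative, the bound improves to*

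$$C\sqrt{\ell\,T}\,\epsilon=\tilde O\big(\sqrt T\,(d/N)^{2/(p+4)}\big).$$

*Proof.* As in (5), $G^\star-z^\star$ is a sum of $T-1$ martingale differences, each with conditional range at most one. Hence $\mathbb V[G^\star]\le T/4$, and the Azuma–Hoeffding inequality permits $s=2\sqrt{T\ell}$.

Now suppose that the costs $y_t=c_t^\top x_t^\star$ are nonnegative. Then $(G^\star)^k\le k!\sum_{t_1\le\dots\le t_k}y_{t_1}\cdots y_{t_k}$. Since $\mathbb E[\sum_{\tau\ge t}y_\tau\mid\xi_{[t]}]=Q_t\le1$, summing out $t_k,\dots,t_1$ in turn gives $\mathbb E(G^\star)^k\le k!$. Thus $\mathbb V[G^\star]\le2$ and $\mathbb Ee^{G^\star/2}\le2$, which permits $s=9\ell$.

Theorem 2 now gives the two claims when $T\epsilon\le1$ and $\ell T\epsilon^2\le1$, respectively. Otherwise they follow from $F-z^\star\le2$. □

## 4 Lower Bounds

No method can improve these rates by more than logarithmic factors, even if it only has to output a first-stage decision.

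**Theorem 3** (Minimax Lower Bounds)**.** *Let $\Xi=[-\frac12,\frac12]^p$, $\kappa=2$, $T\ge3$, $10\le d\le N$, and $\epsilon_0=(d/N)^{2/(p+4)}$. In each case below, there are an MSLP problem and a family of processes satisfying (**A1**)–(**A4**) with the following property. For every possibly randomized rule that maps $N$ trajectories to $x_1\in\mathcal X_1$, some process in the family makes the stated inequality hold with probability at least $1/4$.*

*(a) For any prescribed $\sigma\in(0,1/4]$, all $\sigma_t\le\sigma$, and*

$$F(x_1)-z^\star\ge c\,\frac{\min\{1,\sigma T\epsilon_0\}}{\log(NT)} .$$

*(b) All stage costs are nonnegative, and*

$$F(x_1)-z^\star\ge c\,\frac{\min\{1,\sqrt T\epsilon_0\}}{\log^{3/2}(NT)} .$$

The proof is in Appendix H. The hard instances ask whether to pay a fee for access to a market whose returns may be slightly predictable. For $d=10$, their coefficients are affine in $\xi_t$ and their transition densities are smooth in both arguments. The dependence on $T$ and $N$ is therefore not an artifact of allowing general coefficient maps.

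## 5 Conclusion

Up to logarithmic factors, an $\varepsilon$-optimal first-stage decision requires $d(T/\varepsilon)^{(p+4)/2}$ trajectories in general and $d(\sqrt T/\varepsilon)^{(p+4)/2}$ trajectories for nonnegative costs. A single convex, distributionally robust approximation attains both. Like Theorem 1 of [10], our results concern the first-stage decision of an exactly solved approximate problem. We leave open the exact logarithmic factors, nonconvex supports, and equally sharp guarantees for the full out-of-sample policy.

# Appendices

## A Proof of Lemma 1

Let $\Xi$ contain the ball of radius $R_0$ about the origin. By convexity, for $0<u<R_0$, every point of $(1-u/R_0)\Xi$ is at distance at least $u$ from $\partial\Xi$. The boundary layer of width $u$ thus has volume at most $Cu$, which gives $\int_\Xi\rho\le C\epsilon$.

Fix a node with $t\ge2$ and condition on $\xi_t^i=\xi$. For any weights, Taylor's theorem and (**A4**) give

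$$\Big|\frac{\bar f(\xi')}{f_{t+1}(\xi'\mid\xi)}-1\Big|\le\kappa^2\Big\|\sum_jw_j(\xi_t^j-\xi)\Big\|+\kappa^2\sum_jw_j\|\xi_t^j-\xi\|^2.\tag{A.1}$$

Put $v_j=(\xi_t^j-\xi)/h$, $k_j=e^{-\|v_j\|}$, and $b=\operatorname{dist}(\xi,\partial\Xi)/h$. For $j\ne i$,

$$\mathbb Ek_j\ge ch^p,\qquad\mathbb Ek_j\|v_j\|^2\le Ch^p,\qquad\|\mathbb Ek_jv_j\|\le Ch^p(h+e^{-b/2}).$$

The first bound holds because $\Xi\supseteq(1-h)\xi+h\Xi$ and $\mu_t\ge1/\kappa$. The second uses $\mu_t\le\kappa$. For the third, symmetry lets us replace $\mu_t(\xi+hv)$ by $\mu_t(\xi+hv)-\mu_t(\xi)$ on $\{\|v\|\le b\}$, and the rest of the integral is at most $Ch^pe^{-b/2}$.

The variables $k_j$, $k_j\|v_j\|^2$, and the coordinates of $k_jv_j$ are bounded by one and have second moments at most $Ch^p$. By Bernstein's inequality, with probability at least $1-M^{-3}$, all their sums over $j\ne i$ lie within $C(\sqrt{Nh^p\ell}+\ell)\le C\epsilon Nh^p$ of their means. The term $j=i$ only increases $\sum_jk_j$.

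For $\epsilon\le c$, we obtain $\sum_jk_j\ge cNh^p$. Hence $\max_jw_j\le C\epsilon^2/(d\ell)$, and (A.1) is at most $C(h^2+he^{-b/2})=C\rho$. A union bound over the nodes costs $NTM^{-3}\le\delta/16$. □

## B Proof of Lemma 2

If $r=1$, every function is accurate. Otherwise (6) holds, and $C_1\rho\le1$ because $K\ge C_1$. Condition on $\mathcal F_t$. By (**A1**), the points $\xi^j_{t+1}$ are then independent with densities $f_{t+1}(\cdot\mid\xi_t^j)$.

Fix $g$ in the net, and put $Z_j=g(\xi_{t+1}^j)-Pg$, $\sigma=\sigma(g)$, and $\omega=\max_jw_j$. By (6),

$$\Big|\sum_jw_j\mathbb EZ_j\Big|\le C_1\rho\sigma,\qquad\Big|\sum_jw_j\mathbb EZ_j^2-\sigma^2\Big|\le C_1\rho\sigma^2 .$$

Both $\sum_jw_jZ_j$ and $\sum_jw_jZ_j^2$ therefore have variance at most $2\omega\sigma^2$, and each summand has range at most $\omega$. Let $u=13d\ell$. By Bernstein's inequality, both sums lie within $2\sigma\sqrt{u\omega}+u\omega$ of their means, except with probability $4e^{-u}$. A union bound over the net costs $4M^{-4d}\le M^{-3}$.

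We have $1/N\le\omega\le C_1\rho^2/(d\ell)$. So for $a=C_2\rho$, with $C_2$ depending only on $C_1$, we get $a^2\ge1/N$ and

$$\Big|\sum_jw_jZ_j\Big|\le a\sigma+a^2,\qquad\Big|\sum_jw_jZ_j^2-\sigma^2\Big|\le a\sigma+a^2 .$$

Since $|\sum_jw_jZ_j|\le1$, it follows that $|\widehat\sigma(g)^2-\sigma^2|\le2a\sigma+2a^2$. Treating $\sigma\ge a$ and $\sigma<a$ separately yields $|\widehat\sigma(g)-\sigma|\le4a$.

Take $K\ge6C_2$, so that $a\le r/6<1$. Passing from the net to an arbitrary $g\in\mathcal G$ changes each mean and standard deviation by at most $1/N\le a^2$. Hence $|wg-Pg|\le a\widehat\sigma(g)+8a^2$ and $\widehat\sigma(g)\le\sigma(g)+6a$, which imply (7). □

## C Proof of Lemma 3

**Construction.** Given a tree policy $x$ and $t\in[T]$, define a tree policy $\mathsf S_tx$ as follows. At each fixed index history of a stage $\tau\le t$, replace $x_\tau$ by $\mathbb E[x_\tau\mid\mathcal F_t]$. After stage $t$, continue with any measurable feasible decisions, which exist by (**A2**). Along a fixed index history, the feasible vectors $x_{[t]}$ form a compact polytope $\Pi$ determined by $\mathcal F_t$. The conditional expectations therefore exist and are feasible.

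Let $\eta=M^{-2}$, and set

$$x^{(0)}=\widehat x,\qquad x^{(k+1)}=\frac1T\sum_{t=1}^T\mathsf S_tx^{(k)},\qquad\widetilde x=\sum_{k\ge0}(1-\eta)\eta^kx^{(k)} .$$

For each sample, the tree policies form a compact convex set. Hence $\widetilde x=(1-\eta)\widehat x+\eta y$ for a tree policy $y$. All decisions are nonnegative, so at every stage-$t$ history,

$$\widetilde x_{[t]}\ge\frac\eta T\sum_{k\ge0}(1-\eta)\eta^k\,\mathbb E[x^{(k)}_{[t]}\mid\mathcal F_t]\ge M^{-3}\,\mathbb E[\widetilde x_{[t]}\mid\mathcal F_t].\tag{C.1}$$

**Proof of (8).** On every path, $G(\widehat x)\ge G(\widetilde x)-2T\eta\ge G(\widetilde x)-2/M$. Every point of $\mathcal X_1$ is at most $d\,x^\circ$ coordinatewise, so $\widetilde x_1\le\widehat x_1+x^\circ/M$. The vector $z=Mx_1^N-(M-1)\widetilde x_1$ is therefore nonnegative. It also satisfies the first-stage equations, so $z\in\mathcal X_1$. Convexity gives

$$F(x_1^N)\le(1-1/M)F(\widetilde x_1)+F(z)/M\le F(\widetilde x_1)+2/M .$$

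Applying (5) to $\widetilde x$ proves (8).

**A small net.** Fix a stage-$t$ history with polytope $\Pi$, and put $\bar x=\mathbb E[\widetilde x_{[t]}\mid\mathcal F_t]\in\Pi$. The set

$$\Pi'=\{x\in\Pi:\ M^{-3}\bar x\le x\le M^4\bar x\}$$

is determined by $\mathcal F_t$. By (C.1) and Markov's inequality in each coordinate,

$$\mathbb P(\widetilde x_{[t]}\notin\Pi'\mid\mathcal F_t)\le dT/M^4\le M^{-3}.\tag{C.2}$$

Let $U$ be the set of solutions $u$ of the homogeneous equations of $\Pi$ with $-\bar x\le u\le\bar x$. Then $\Pi'\subseteq\bar x+M^4U$, and $x+M^{-3}U\subseteq\Pi$ for each $x\in\Pi'$. The projection $U_t$ of $U$ onto the stage-$t$ block is the unit ball of a norm on a subspace of $\mathbb R^d$. In that norm, choose a maximal $(M^3N)^{-1}$-separated subset of the stage-$t$ projection of $\Pi'$. By comparison of volumes, it has at most $(1+2M^7N)^d\le M^{9d}$ points.

Suppose that $x,x'\in\Pi'$ and $x_t'-x_t\in(M^3N)^{-1}U_t$. Then $x_t'=(1-1/N)x_t+z_t/N$ for some $z\in x+M^{-3}U\subseteq\Pi$. Convexity and (**A3**) give $Q_{t+1}(x'_t,\xi')\le Q_{t+1}(x_t,\xi')+1/N$ for all $\xi'$. The same holds with $x$ and $x'$ exchanged. Thus $\{Q_{t+1}(x_t,\cdot):x\in\Pi'\}$ satisfies the hypothesis of Lemma 2.

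**Bad paths.** By Lemma 2 and (C.2), on $\mathcal E_t$, the function $Q_{t+1}(\widetilde x_t,\cdot)$ is inaccurate at the fixed history with conditional probability at most $2M^{-3}$. The $\widehat{\mathbb P}$-probability of that history is $\mathcal F_t$-measurable. Multiplying by it, summing over histories and stages, and taking expectations gives $\mathbb E[1_{\mathcal E}\widehat{\mathbb P}(\mathcal B)]\le2TM^{-3}\le2M^{-2}$. If $g_t$ is determined by $\zeta_{[t]}$, the same argument applies with $\mathcal G=\{g_t\}$. □

## D Proof of Theorem 1

We may assume $\epsilon\le c$, so that $r\le2Kh<1$ at all nodes. For any weights and any fixed $g:\Xi\to[0,1]$, with probability at least $1-\delta/16$,

$$wg\le2\kappa\int_\Xi g+3\ell\max_jw_j\quad\text{at every node}.\tag{D.1}$$

To see this, condition on $\mathcal F_t$ and apply $\mathbb Ee^Y\le e^{2\mathbb EY}$ to the independent variables $Y=w_jg(\xi^j_{t+1})/\max_kw_k\in[0,1]$. Markov's inequality then bounds the failure probability at each node by $M^{-3}$.

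Take $g=r(\cdot)$. On $\mathcal E$, Lemma 1 and (6) bound the right side of (D.1) by $C\epsilon$. Hence $\widehat{\mathbb E}r_t\le C\epsilon$ and $\widehat{\mathbb E}r_t^2\le C\epsilon^{3/2}$ for all $t$.

Let $\mathcal B$ be the set of paths that are bad for $Q_{t+1}(\widetilde x_t,\cdot)$ or for $Q_{t+1}(x^\star_t,\cdot)$. By Lemma 3 and Markov's inequality, $1_{\mathcal E}\widehat{\mathbb P}(\mathcal B)\le8/(NT)^2$ with probability at least $1-\delta/2$.

All these events hold together with probability at least $1-\delta$. On their intersection, (7) gives, for $x\in\{\widetilde x,x^\star\}$,

$$|\widehat{\mathbb E}D_t(x)|\le\widehat{\mathbb E}[r_t\sigma_{t+1}+2r_t^2]+\widehat{\mathbb P}(\mathcal B)\le C(\sigma_{t+1}\epsilon+\epsilon^{3/2}).$$

By (4), $\widehat{\mathbb E}G(\widehat x)\le\widehat{\mathbb E}G(x^\star)$. Substituting (8) on the left and (5) on the right proves the first claim. The second follows because one may take $\sigma_t\le1/2$. □

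## E Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* We use the universal self-concordant barrier [8, Theorems 2.1.1 and 2.5.1, Proposition 2.3.2]. It is a function $\phi$ on the interior of $\Xi$, with continuous positive definite Hessian, such that at each interior point $z$:

- $z+u\in\Xi$ whenever $u^\top\nabla^2\phi(z)u\le1$;
- $\nabla\phi(z)^\top(y-z)\le C$ for all $y\in\Xi$.

Put $\Gamma(z)=\nabla^2\phi(z)+h^{-2}\mathrm{Id}$ and $\Xi'=(1-h^2)\Xi$. By the first property, the window centered at $z\in\Xi'$ contains $\{z+u:u^\top\Gamma(z)u\le1\}$. Its volume is thus at least $c\det\Gamma(z)^{-1/2}$.

Each $z\in\Xi'$ is at distance at least $ch^2$ from $\partial\Xi$, so the second property gives $\|\nabla\phi(z)\|\le Ch^{-2}$. The map $z\mapsto\nabla\phi(z)+z/h^2$ is injective, has Jacobian matrix $\Gamma$, and sends $\Xi'$ into a ball of radius $Ch^{-2}$. Hence $\int_{\Xi'}\det\Gamma\le Ch^{-2p}$. By the Cauchy–Schwarz inequality,

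$$\int_\Xi\frac{\mathrm d\xi}{\operatorname{vol}W(\xi)}\le C\int_{\Xi'}(\det\Gamma)^{1/2}\le Ch^{-p}.$$

Multiplying by $d\ell/N$ proves the claim. □

*Proof of Lemma 5.* Fix a node with $t\ge2$, and condition on $\xi_t^i=\xi$ with $r(\xi)<1$. Put $v=\operatorname{vol}W(\xi)$. Then $Nv=d\ell/\rho^2>K^2\ell$. Also $\epsilon\le C\rho$, because $v\le Ch^p$.

The count $|I|$ is binomial with mean at least $Nv/(2\kappa)$. If $K^2\ge48\kappa$, Chernoff's inequality gives $|I|\ge Nv/(4\kappa)$, except with probability $M^{-3}$. This proves the first part of (6).

Given $I$, the points $\xi_t^j$, $j\in I$, are i.i.d. with density proportional to $\mu_t$ on $W(\xi)$. The window is symmetric about $z=(1-h^2)\xi$, and $\mu_t\ge1/\kappa$ is $\kappa$-Lipschitz. Their mean is therefore within $\kappa^2h^2$ of $z$. By Hoeffding's inequality in each coordinate, their average is within $Ch\sqrt{\ell/|I|}\le C\rho$ of this mean, except with probability $M^{-3}$.

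Since $\|z-\xi\|\le Ch^2$ and $\|\xi_t^j-\xi\|\le Ch$ for $j\in I$, the bound (A.1) is at most $C\rho$. None of these constants depends on $K$. A union bound over the nodes costs $2NTM^{-3}\le\delta/8$. □

## F Proof of Lemma 6

**Part (a).** Work on the intersection of $\mathcal E$ with the event (D.1) for $g=r(\cdot)^2$. It has probability at least $1-\delta/4$. At a node with $r<1$, (6) gives $3\ell\max_jw_j\le r^2/8$ once $K^2\ge24C_1$. At a node with $r=1$, the weights are uniform and $3\ell/N\le3\epsilon^2$. With Lemma 4, every node therefore satisfies

$$\sum_jw_j\,r(\xi^j_{t+1})^2\le C\epsilon^2+r^2/8.\tag{F.1}$$

Let $\mathbb Q$ be admissible. Since $\lambda_j\le2$ in (9), we have $\mathbb E_{\mathbb Q}r_{t+1}^2\le C\epsilon^2+\frac14\mathbb E_{\mathbb Q}r_t^2$. As $r_1\le K\epsilon$, the first bound in (10) follows.

Let $\Lambda_t$ be the likelihood ratio of $\mathbb Q$ to $\widehat{\mathbb P}$ through stage $t$. We have $\sum_jw_j\lambda_j^2\le1+r^2$ and $\lambda_j^2\le4$. Hence (F.1) gives

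$$\widehat{\mathbb E}[\Lambda_{t+1}^2(1+2r_{t+1}^2)\mid j_2,\dots,j_t]\le\Lambda_t^2(1+2r_t^2+C\epsilon^2)\le(1+C\epsilon^2)\Lambda_t^2(1+2r_t^2).$$

Thus $\widehat{\mathbb E}(\Lambda_T-1)^2\le(1+C\epsilon^2)^T-1\le CT\epsilon^2$. The Cauchy–Schwarz inequality gives the second bound.

**Part (b).** Draw the sample, and then draw a path from $\widehat{\mathbb P}$. Let $\mathcal H_t$ be generated by $\mathcal F_t$ and $j_2,\dots,j_t$. The weights through stage $t$ are $\mathcal F_t$-measurable. So, given $\mathcal H_t$, the state $\zeta_{t+1}$ has the density $\bar f$ of the current node.

Put $R_t=\bar f(\zeta_{t+1})/f_{t+1}(\zeta_{t+1}\mid\zeta_t)\le\kappa^2$. On $\mathcal E_t$, we have $|\bar f/f_{t+1}-1|\le\kappa^2r_t$. This follows from (6) if $r_t<1$ and from (**A4**) otherwise. Hence, on $\mathcal E_t$,

$$\mathbb E[R_t\mid\mathcal H_t]=\int\frac{\bar f^2}{f_{t+1}}\le1+\kappa^4r_t^2,\qquad\mathbb E[R_tr_{t+1}^2\mid\mathcal H_t]\le\kappa^3\int_\Xi r^2\le C\epsilon^2 .$$

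The mean of $(1+\kappa^4r_t^2)\prod_{\tau<t}1_{\mathcal E_\tau}R_\tau$ therefore grows by a factor of at most $1+C\epsilon^2$ per stage. It follows that $\mathbb E[1_{\mathcal E}\prod_tR_t]\le C$. Successive conditioning also gives $\mathbb E[1_S(\zeta_{[T]})\prod_tR_t^{-1}]=\mathbb P(\xi_{[T]}\in S)$. The Cauchy–Schwarz inequality combines these two facts into the claim. □

## G Proof of Theorem 2

We may assume $T\epsilon^2\le1$, since otherwise the bound is trivial.

**Step 1: correcting one transition.** We claim that if $g$ is accurate at a node, then some $q$ in (9) satisfies

$$|qg-Pg|\le2r^2.\tag{G.1}$$

Take $\lambda_j=1+\theta(g(\xi^j_{t+1})-wg)$, which is feasible whenever $|\theta|\le1$ and $|\theta|\widehat\sigma(g)\le r$. Then $qg-wg=\theta\widehat\sigma(g)^2$. This difference can take any value of magnitude up to $\min\{\widehat\sigma(g)^2,r\widehat\sigma(g)\}\ge r\widehat\sigma(g)-r^2/4$. So (G.1) follows from (7).

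**Step 2: the good event.** View $H=\min\{1,(G^\star-z^\star)^2/s^2\}$ as a function of the trajectory. Define $H_t(\xi_{[t]})=\mathbb E[H\mid\xi_{[t]}]$ by integrating against the true transition densities. Consider the three sequences

$$g_t^1=Q_{t+1}(\widetilde x_t,\cdot),\qquad g_t^2=Q_{t+1}(x_t^\star,\cdot),\qquad g_t^3=H_{t+1}(\zeta_{[t]},\cdot).$$

Let $\mathcal B$ consist of the paths that are bad for one of them or have $|G(x^\star)-z^\star|>s$. Lemmas 3 and 6(b) give $\mathbb E[1_{\mathcal E}\widehat{\mathbb P}(\mathcal B)]\le CM^{-2}$. By Markov's inequality and Lemma 6(a), with probability at least $1-\delta$, both (10) and $\widehat{\mathbb P}(\mathcal B)\le C/(NT)^2$ hold. Fix such a sample. Taking $Z=1_{\mathcal B}$ in (10) gives $\mathbb Q(\mathcal B)\le C/N\le C\epsilon^2$ for every admissible $\mathbb Q$.

**Step 3: three admissible laws.** For $k=1,2,3$, define $\mathbb Q^k$ by using (G.1) for $g_t^k$ at every history where that function is accurate, and using $w$ elsewhere. Then

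$$\Big|\mathbb E_{\mathbb Q^k}\sum_{t<T}\big(g_t^k(\zeta_{t+1})-Pg_t^k\big)\Big|\le\sum_{t<T}\big(2\,\mathbb E_{\mathbb Q^k}r_t^2+\mathbb Q^k(\mathcal B)\big)\le CT\epsilon^2 .$$

For $k=1$, the inner sum is $\sum_tD_t(\widetilde x)$. By (4) and (8),

$$F(x_1^N)\le V_1+CT\epsilon^2.\tag{G.2}$$

For $k=2$, the sum is $Z^\star:=G(x^\star)-z^\star$. For $k=3$, it telescopes to $H(\zeta_{[T]})-\mathbb EH$. Hence

$$\mathbb E_{\mathbb Q^2}Z^\star\le CT\epsilon^2,\qquad\mathbb E_{\mathbb Q^3}H\le\mathbb V[G^\star]/s^2+CT\epsilon^2.\tag{G.3}$$

**Step 4: the price of robustness.** Since $H^2\le H$, (10) gives $\widehat{\mathbb E}H\le\mathbb E_{\mathbb Q^3}H+C\sqrt T\epsilon(\widehat{\mathbb E}H)^{1/2}$. With (G.3), this yields $\widehat{\mathbb E}H\le2\mathbb V[G^\star]/s^2+CT\epsilon^2$. As $|Z^\star|\le T$,

$$\widehat{\mathbb E}(Z^\star)^2\le s^2\widehat{\mathbb E}H+T^2\widehat{\mathbb P}(\mathcal B)\le2\mathbb V[G^\star]+Cs^2T\epsilon^2 .$$

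Finally, apply (10) with $Z=Z^\star$, both to $\mathbb Q^2$ and to the maximizer on the right side of (4). This gives

$$V_1-z^\star\le\mathbb E_{\mathbb Q^2}Z^\star+C\sqrt T\epsilon\big(\widehat{\mathbb E}(Z^\star)^2\big)^{1/2}\le C\Big(\sqrt{T\mathbb V[G^\star]}\,\epsilon+sT\epsilon^2\Big).$$

Together with (G.2), this completes the proof. □

## H Proof of Theorem 3

We use the following result.

**Lemma 7** ([3, Lemma 1], with Bernstein's theorem on polynomial approximation of $|x|$)**.** *There is an absolute $c_0>0$ such that, for every even $J\ge2$, two probability measures $\nu_0,\nu_1$ on $[-1,1]$ have equal moments up to order $J$, while $e_b=\int|\theta|\,\nu_b(\mathrm d\theta)$ satisfies $e_1-e_0\ge c_0/J$.*

**Parameters.** Set

$$m=\lfloor(d-4)/6\rfloor,\qquad k=\lceil k_0(N/m)^{1/(p+4)}\rceil,\qquad n=(T-2)k^pm .$$

Let $J$ be the least even integer with $J!\ge16n^2$, and let $\Delta=e_1-e_0$. Since $J=O(\log n)$ and $n\ge k_0$, a large absolute constant $k_0$ ensures $n\Delta^2\ge128$. Moreover, $k^{-2}\ge c\epsilon_0$ and $\Delta\ge c/\log(NT)$.

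Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^p$ and $\int\varphi=0$. Scale it so that its values, gradient, and Hessian have norm at most one, and write $\|\varphi\|_1=\int|\varphi|$. Let $a=\sigma$ in case (a) and $a=(\|\varphi\|_1\Delta/(288T))^{1/2}$ in case (b). In both cases $a\le1/4$. Put

$$\gamma=\min\Big\{\frac1{2k^2},\frac1{4aT}\Big\},\qquad S=\frac{a\gamma(T-2)\|\varphi\|_1}3\le\frac1{12},\qquad\beta=\frac{S(e_0+e_1)}2 .$$

**The processes.** Divide $\Xi$ into $k^p$ equal cubes with lower corners $o_j$, and let $\varphi_j(\xi)=\varphi(k(\xi-o_j))$. Also partition $\Xi$ into $m$ equal slabs along the first coordinate. Let $\psi_i$ increase linearly from $-1$ to $1$ across slab $i$ and vanish elsewhere. Then $\int\psi_i=0$ and $\int\psi_i^2=1/(3m)$.

For $\theta\in[-1,1]^n$, let $\xi_2$ be uniform and set

$$f_{t+1}(\xi'\mid\xi)=1+\gamma\sum_{j,i}\theta_{tji}\,\varphi_j(\xi)\psi_i(\xi'),\qquad2\le t\le T-1 .$$

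At most one summand is nonzero at any point, and all marginals are uniform. Hence (**A4**) holds with $\kappa=2$.

**The programs.** The first-stage decision is $y\in[0,1]$. At stages $2\le t\le T-1$, one chooses bets $u_t\in[-ay,ay]^m$. The total cost is

$$\frac12+\frac12\Big(\beta y-\sum_{t=2}^{T-1}\psi(\xi_{t+1})^\top u_t\Big).$$

In case (a), each betting term is charged at stage $t+1$, and the rest is charged at stage $T$.

In case (b), we track the wealth $v_2=y/2$, $v_{t+1}=v_t+\psi(\xi_{t+1})^\top u_t$, and also require $|u_{t,i}|\le\min\{v_t,y-v_t\}$. This keeps $v_t$ in $[0,y]$. The whole cost, which then lies in $[0,1]$, is charged at stage $T$.

For the standard form, we use the following nonnegative variables at each stage:

- $y$ and $1-y$;
- one accounting variable, which is $y+\psi(\xi_t)^\top u_{t-1}$ in case (a) and $v_t$ in case (b);
- at most $6m$ slacks of the betting constraints, which determine $u_t$;
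- the slack introduced in Section 2.1.

These are at most $6m+4\le d$ variables, and we pad with zeros. The zero bet is always feasible, so (**A2**) holds.

**Their values.** We have $\mathbb E[\psi_i(\xi_{t+1})\mid\xi_t]=\frac\gamma{3m}\sum_j\theta_{tji}\varphi_j(\xi_t)$. The conditional expected gain of any bet therefore has magnitude at most $a\gamma/3$, and these gains total at most $1/12$. This verifies (**A3**) in case (a), and (**A3**) is immediate in case (b).

Since $f\ge1/2$, each transition contracts total variation distance by a factor of at least two. In case (a), $Q_{t+1}(x_t,\cdot)$ thus has oscillation at most $\frac12(2a+2a\gamma/3)\le2a$, so we may take $\sigma_t=\sigma$.

By homogeneity, $F(y)=\frac12+\frac y2(\beta-\Phi)$, where $\Phi$ is the largest expected total gain when $y=1$. Let $\bar\theta=n^{-1}\sum|\theta_{tji}|$. In case (a), the bets $u_{t,i}=a\operatorname{sign}\mathbb E[\psi_i(\xi_{t+1})\mid\xi_t]$ are optimal, and $\Phi=S\bar\theta$.

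In case (b), this value is an upper bound. For a lower bound, use the same bets until $|v_t-1/2|>1/4$, and then stop betting. This is feasible because $a\le1/4$. Stopping requires the martingale part of the wealth to exceed $1/6$ in magnitude. By Kolmogorov's maximal inequality, this has probability at most $36a^2T$. The expected gain lost is thus at most $36a^2T\cdot S/\|\varphi\|_1=S\Delta/8$. In both cases,

$$S\bar\theta-S\Delta/8\le\Phi\le S\bar\theta.\tag{H.1}$$

**Indistinguishability.** Let $\mathbb P_b$ be the law of the sample when the coordinates of $\theta$ are first drawn i.i.d. from $\nu_b$. Fix all coordinates except $\theta_{tji}$, and let $P_\circ$ be the trajectory law with $\theta_{tji}=0$. The law for a general value has density $1+\theta_{tji}g$ with respect to $P_\circ$, where $g=\gamma\varphi_j(\xi_t)\psi_i(\xi_{t+1})$. Under $P_\circ$, we have $\mathbb Eg=0$ and $\mathbb Eg^2\le k^{-p-4}/m\le1/N$.

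Average the $N$-fold product densities over $\nu_1$ and over $\nu_0$, and expand the products. By orthogonality, the difference has squared $L_2(P_\circ^{\otimes N})$ norm

$$\sum_{l=0}^N\binom Nl(\mathbb Eg^2)^l\Big(\int\theta^l\,\mathrm d(\nu_1-\nu_0)\Big)^2\le4\sum_{l>J}\frac1{l!}\le\frac4{J!}.$$

Changing the prior of one coordinate therefore moves the law of the sample by at most $1/\sqrt{J!}$ in total variation. Changing all $n$ coordinates in turn gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/4$.

**Completing the proof.** By Chebyshev's inequality, $|\bar\theta-e_b|\le\Delta/8$ with prior probability at least $1-16/(n\Delta^2)\ge7/8$. On this event, (H.1) gives $\beta-\Phi\ge S\Delta/4$ if $b=0$, and $\beta-\Phi\le-S\Delta/4$ if $b=1$. Choosing $y\ge1/2$ when $b=0$, or $y<1/2$ when $b=1$, then has suboptimality at least $S\Delta/16$.

Every rule satisfies $\mathbb P_0(y\ge1/2)+\mathbb P_1(y<1/2)\ge3/4$. Under one of the two priors, its suboptimality is therefore at least $S\Delta/16$ with probability at least $3/8-1/8=1/4$. The same then holds for some fixed $\theta$. Finally, $S\ge c\min\{1,aT\epsilon_0\}$ and $\Delta\ge c/\log(NT)$. Substituting the two values of $a$ proves (a) and (b). □
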